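\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}

\newcommand{\cost}{\mathsf{cost}}
\newcommand{\gap}{\mathsf{gap}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\BF}{\textsf{DSusingBF}}

\begin{document}
\title{Best-Fit is $\sqrt5$-Competitive for Online Drone Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In truck-based last-mile delivery, drones take off from a truck that follows a fixed route, serve a customer, and return. Each request occupies a drone for an interval of time and consumes part of its battery. In the \textsc{online drone scheduling} problem, the requests appear online, each must receive a drone by its launch time, and the goal is to use as few identical drones as possible. Jana et al.\ gave a $2.7$-competitive algorithm for this problem. We prove that the best-fit strategy, applied to all idle drones, is $\sqrt5$-competitive, where $\sqrt5<2.2361$. The bound has no additive term, and each request takes $O(\log n)$ worst-case time, where $n$ is the number of requests received so far. The analysis is tight to within $0.001$, since the ratio of this strategy is at least $38/17>2.2352$. We also prove that no deterministic online algorithm has a competitive ratio below $2.02$, even asymptotically.
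\end{abstract}

\section{Introduction}
\label{sec:intro}
A drone can reach a customer quickly, but its battery limits how far it can fly. This has led to delivery models in which a truck carries the drones and serves as their moving base. Murray and Chu~\cite{MC} studied the joint routing of a truck and a drone. When the route is fixed, a delivery is described by a time interval and a battery cost. Jana and Mandal~\cite{JM1} considered the offline problem of serving all such deliveries with the minimum number of drones. In~\cite{JM2}, they gave a $(2+\psi)$-approximation, where $\psi\le1$ depends on the range of the costs, and extended the model with battery stations. Jana, Italiano, Kashyop, Konstantinidis, Kosinas and Mandal~\cite{Jana} introduced the online problem. Their algorithms first color the intervals and then pack each color class separately. This gives the competitive ratio $3$ with next-fit and $2.7$ with first-fit. To our knowledge, $2.7$ is the best ratio known for the online problem with arbitrary costs.

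Drone scheduling is a case of bin packing with conflicts. Without conflicts, best-fit has ratio $1.7$~\cite{JDUGG,DS}. For interval conflict graphs, Epstein and Levin~\cite{EL} gave an offline $7/3$-approximation, a $4.7$-competitive algorithm, and an online lower bound of $155/36$. Their online results allow an arbitrary order of the intervals, whereas drones are assigned in the order of launch. Chiang, Hon, Iwama and Yang~\cite{CHIY} recently studied the complementary problem, where two items conflict if their intervals are disjoint. They proved that first-fit has ratio $16/7$ there, and gave a deterministic lower bound of $11/5$.

In this work, we drop the coloring step and give each request to the most heavily loaded idle drone that can serve it. The rule is classical, and our contribution is its analysis in the presence of intervals. The bound of~\cite{Jana} pays $\OPT$ for the overlaps and another $1.7\,\OPT$ for the batteries. We account for both constraints together, by following the order in which an optimal drone serves its requests.

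We use several earlier ideas. Weight functions for bin packing go back to Johnson et al.~\cite{JDUGG}. Simplifying the input before the analysis is also common, see~\cite{DS,CHIY}, although our reduction is a different one. Our general lower bound classifies a request only after the algorithm has placed it. This has been done with item sizes in~\cite{BCKK,BBDEL} and with deadlines in~\cite{CHIY}.

\subsection{Our Contribution}
All results concern the model of~\cite{Jana} with identical drones and no recharging.
\begin{itemize}
\item We prove that best-fit is $\sqrt5$-competitive for \textsc{online drone scheduling}, improving the ratio $2.7$ (Theorem~\ref{thm:main}).
\item The algorithm takes $O(\log n)$ worst-case time per request, where $n$ is the number of requests received so far. This matches the $2.7$-competitive algorithm.
\item We show that the ratio of best-fit is at least $38/17$, even asymptotically (Theorem~\ref{thm:bf}).
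\item We show that every deterministic online algorithm has ratio at least $101/50$, even asymptotically (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Preliminaries}
Let $\ALG$ and $\OPT$ be the numbers of drones used by an online algorithm and by an optimal offline schedule. The algorithm is \emph{$R$-competitive} if $\ALG\le R\cdot\OPT$ on every instance. It is \emph{asymptotically $R$-competitive} if this holds up to an additive constant. A \emph{clique} is a set of intervals with a common point. We write $z_+=\max\{z,0\}$ and fix the constants
\[
\varphi=\frac{1+\sqrt5}{2}=1.61803\ldots,\qquad a=\frac{3-\sqrt5}{4}=0.19098\ldots
\]
They satisfy $\varphi^2=1+\varphi=2+1/\varphi$, $\ 1/2-2a=a/\varphi$ and $1/(1-a)=\sqrt5-1$.

\medskip
\noindent\textbf{Organization:} Section~\ref{sec:upper} defines the problem and analyzes the algorithm. Section~\ref{sec:lower} contains the two lower bounds, and Section~\ref{sec:concl} concludes.

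\section{Drone scheduling through best-fit}
\label{sec:upper}
We scale the costs so that the battery budget is $1$. As in~\cite{Jana}, all endpoints are distinct, and a request receives its drone at its left endpoint.

\begin{definition}
\textbf{(\textsc{Online Drone Scheduling}~\cite{Jana})}
A request $x$ consists of an interval $[l_x,r_x]$ and a cost $\cost(x)\in(0,1]$. It is revealed no later than $l_x$ and is irrevocably assigned to a drone at time $l_x$. The requests of one drone must have pairwise disjoint intervals and total cost at most $1$. The number of drones used is to be minimized.
\end{definition}

We say that $x$ is \emph{launched} at $l_x$ and \emph{ends} at $r_x$. A drone is \emph{opened} by its first request. An opened drone is \emph{busy} during its intervals and \emph{idle} otherwise. Its \emph{load} is the total cost assigned to it so far, and its \emph{remaining capacity} is $1$ minus its load.

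\begin{definition}
\textbf{(best-fit)}
Among the idle drones with remaining capacity at least $\cost(x)$, assign $x$ to one with the least remaining capacity, breaking ties by the order of opening. If there is no such drone, open a new one.
\end{definition}

\subsection{Data structures}
We use two data structures.
\begin{itemize}
\item A min heap stores the future endpoints of the revealed requests and supplies the next launch or return.
\item A balanced binary search tree $\mathsf T$ stores the idle drones. The key of a drone is the pair (remaining capacity, index).
\end{itemize}
Algorithm~\ref{alg:bf} (drone scheduling using best-fit) handles one event.

\begin{algorithm}[h]
\caption{\BF}\label{alg:bf}
\DontPrintSemicolon
\If{a request $x$ is revealed}{insert $l_x$ and $r_x$ into the heap\;}
\If{a request $x$ ends}{delete $r_x$ from the heap and insert the drone of $x$ into $\mathsf T$\;}
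\If{a request $x$ is launched}{
delete $l_x$ from the heap\;
find the first drone in $\mathsf T$ with remaining capacity at least $\cost(x)$\;
delete this drone from $\mathsf T$, or open a new drone if none was found\;
assign $x$ to the drone and reduce its remaining capacity by $\cost(x)$\;}
\end{algorithm}

\begin{lemma}\label{lem:time}
\BF{} produces a feasible schedule and handles each event in $O(\log n)$ worst-case time, where $n$ is the number of requests received so far.
\end{lemma}
\begin{proof}
The tree contains exactly the idle drones, so a request goes to a new drone or to an idle drone with enough capacity. Each event needs a constant number of operations on structures of size $O(n)$.\qed
\end{proof}

\subsection{Reduced instances}
Fix a feasible offline schedule with $k$ drones. We call its $k$ sets of requests \emph{tours}, and reserve the word drone for the drones of \BF. Tours may be empty, so the same $k$ remains valid when requests are deleted. Every clique has at most $k$ requests.

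The last request of a drone $D$ is its \emph{final request}. Its remaining capacity at the end of the run is $\gap(D)$. Let $N(\theta)$ be the number of drones with gap at least $\theta$. Our goal is the inequality
\begin{equation}\label{eq:goal}
\sum_D(\gap(D)-a)_+=\int_a^1N(\theta)\,d\theta\le(1-a)k .
\end{equation}

\begin{definition}
\textbf{(reduced instance)}
An instance is reduced if, for every drone $D$, each request launched after the final request of $D$ has ended costs more than $\gap(D)$.
\end{definition}

\begin{lemma}\label{lem:reduce}
Every instance can be made reduced by deleting requests, without decreasing any $N(\theta)$.
\end{lemma}
\begin{proof}
Suppose that the condition fails for $D$, and let $y$ be the last launched request that violates it. At time $l_y$, the drone $D$ is idle and can serve $y$. Hence $y$ goes to an already opened drone $D'$ whose remaining capacity before $y$ is at most $\gap(D)$. Every later request costs more than $\gap(D)$, so it does not fit into $D'$, with or without $y$. Deleting $y$ therefore changes no other assignment. The same drones are opened, and the gap of $D'$ increases. We repeat this until the instance is reduced.\qed
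\end{proof}

The following terms refer to a threshold $\theta\in(0,1/2]$. A request is \emph{small} if it costs at most $\theta$, and \emph{large} otherwise. A drone is \emph{loose} if its gap is at least $\theta$. It is \emph{light} if its gap is at least $1-\theta$, that is, if its final load is at most $\theta$. Every light drone is loose.

\begin{lemma}\label{lem:basic}
The following hold in a reduced instance.
\begin{enumerate}
\item[(a)] If a small request is launched at time $t$, then the final request of every loose drone ends after $t$.
\item[(b)] Let $x$ be the final request of a light drone. No later request in the tour of $x$ belongs to a loose drone, and this tour contains no other final request of a loose drone.
\item[(c)] If $S$ loose drones serve just one request each, and these requests are large, then $S+N(1-\theta)\le k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the definition. In (b), a later request in the tour costs more than $1-\theta$, so its drone is not loose. An earlier final request of a loose drone is excluded by (a), since $x$ is small.

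For (c), let $y$ be the only request of its drone. A later request in its tour would cost more than $1-\cost(y)$, so $y$ is last in its tour. Thus the $S$ requests lie in different tours. By (b), the final requests of the light drones lie in $N(1-\theta)$ further tours.\qed
\end{proof}

\subsection{Counting the loose drones}
The first estimate is the source of the golden ratio. We will also apply it to prefixes of an instance, which need not be reduced.

\begin{lemma}\label{lem:golden}
For every instance and every $\theta\in[1/3,1/2]$,
\[
N(\theta)+\varphi N(1-\theta)\le\varphi^2k .
\]
\end{lemma}
\begin{proof}
We use induction on the number of requests. By Lemma~\ref{lem:reduce}, we may assume that the instance is reduced. Let $t$ be the launch time of the last small request, or $-\infty$ if there is none. Let $L=N(1-\theta)$. We divide the loose drones that are not light into three groups:
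\begin{itemize}
\item $H$ drones whose final request is launched by time $t$;
\item $S$ drones whose only request is launched after $t$;
\item $Q$ drones with several requests, the last of which is launched after $t$.
\end{itemize}
By Lemma~\ref{lem:basic}(a), the final requests of the light drones and of the first group all contain $t$. Hence $L+H\le k$. By Lemma~\ref{lem:basic}(c), $L+S\le k$.

A drone in the third group has a large final request and gap at least $\theta$. Its other requests thus cost less than $1-2\theta\le\theta$ in total, and are all launched by time $t$. So this drone is light for the prefix consisting of the requests launched by time $t$. If this prefix is proper, induction gives $(L+Q+H)+\varphi(L+Q)\le\varphi^2k$, that is,
\[
L+Q+H/\varphi^2\le k .
\]
If the prefix is the whole instance, then $Q=0$, and the same inequality follows from $L+H\le k$. Since $1/\varphi+1/\varphi^2=1$, we conclude that
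\[
N(\theta)+\varphi L=\Bigl(L+Q+\frac H{\varphi^2}\Bigr)+(L+S)+\frac{L+H}{\varphi}\le\Bigl(2+\frac1\varphi\Bigr)k=\varphi^2k .
\]
This completes the induction.\qed
\end{proof}

From here until Theorem~\ref{thm:main}, the instance is reduced. Put
\[
\Delta(\theta)=N(\theta)+N(1-\theta)-2k,\qquad u=k-N(1-a).
\]
By Lemma~\ref{lem:basic}(b), $u$ is the number of tours that contain no final request of a drone with gap at least $1-a$.

\begin{lemma}\label{lem:tokens}
$\int_a^{1/3}\Delta(\theta)\,d\theta\le(1/3-a)u$.
\end{lemma}
\begin{proof}
Fix $\theta\in[a,1/3]$. Let $t$ be the last launch time of a small request. Let $t'\le t$ be the last time at which a small request is assigned to a new drone or to a drone with current load at most $\theta$. A time that does not exist is taken to be $-\infty$.

Each loose drone places two tokens. Its \emph{end token} goes on its final request, which ends after $t$ by Lemma~\ref{lem:basic}(a). Its \emph{start token} goes on the first of its requests that ends after $t'$. An end token is \emph{late} if its request is launched after $t$, and a start token is late if its request is launched after $t'$. The other end tokens lie on requests containing $t$, and the other start tokens lie on requests containing $t'$. So a tour has at most two tokens that are not late.

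A late end token lies on a large request. Now let $x$ carry a late start token. We claim that the load of its drone just before $x$ is at most $\theta$. This is clear if $x$ opens the drone. Otherwise, the drone was idle with this load at time $t'$, and it could have served the small request launched then. Best-fit chose a drone with load at most $\theta$, which proves the claim. By the choice of $t'$, it follows that $x$ is large.

Suppose that $x$ carries two late tokens. By the claim, its drone has gap at least $1-\theta-\cost(x)$. Every later request $y$ in its tour then satisfies $\cost(x)+\cost(y)>1-\theta$. Hence a tour in which two requests carry two late tokens each has no third large request. A tour with $j$ large requests therefore has at most $2j$ late tokens, and at most $j+1$ if $j\ge3$. If $\tau$ is its total number of tokens, then
\[
\frac\tau2-2\le h(j),\qquad\text{where}\quad
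h(j)=\begin{cases}0&j\le1,\\ 1&j=2,\\ (j-1)/2&j\ge3.\end{cases}
\]

The final request of a light drone is launched by time $t'$ and ends after $t$. Every request with a token ends after $t'$. By Lemma~\ref{lem:basic}(b), the tour of this final request thus has exactly two tokens, and there are $N(1-\theta)$ such tours. There are $2N(\theta)$ tokens in total, so $\Delta(\theta)$ is the sum of $\tau/2-2$ over the remaining tours. These are among the $u$ tours described before the lemma. As $h\ge0$, the value $\Delta(\theta)$ is at most the sum of $h(j)$ over these $u$ tours.

Finally, we integrate $h(j)$ over $\theta\in[a,1/3]$ for one tour. Let $c_1,\dots,c_p$ be its costs that exceed $a$. If $p\le3$, then $h(j)\le1$ and the integral is at most $1/3-a$. If $p\ge4$, we use $h(j)\le j/2$ and get at most $\frac12\sum_i(c_i-a)\le(1-4a)/2<1/3-a$.\qed
\end{proof}

Let $t_0$ be the last launch time of a request of cost at most $a$, or $-\infty$ if there is none. A drone is \emph{old} if it is opened by time $t_0$, and \emph{young} otherwise. Let $b$ be the minimum of $1/2$ and the costs of the first requests of all young drones. Put $b_0=(1-a)/2=0.40450\ldots$

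\begin{lemma}\label{lem:middle}
If $\max\{b,b_0\}\le\theta<1/2$, then $\Delta(\theta)\le0$.
\end{lemma}
\begin{proof}
Let $t$ be the last time at which a small request opens a drone. Since $b\le\theta<1/2$, this time exists and $t>t_0$. All loose drones opened by time $t$ are busy at $t$, so there are at most $k$ of them. A loose drone opened after $t$ starts with a large request. A second request would cost more than $a\ge1-2\theta$ and leave a gap below $\theta$. So such a drone serves only one request, and by Lemma~\ref{lem:basic}(c) there are at most $k-N(1-\theta)$ of them.\qed
\end{proof}

\begin{lemma}\label{lem:case1}
If $b\le b_0$, then \eqref{eq:goal} holds.
\end{lemma}
\begin{proof}
We have $\int_{1-a}^1N\le a(k-u)$ and $\int_a^{1-a}N=(1-2a)k+\int_a^{1/2}\Delta$. It thus suffices to show that $\int_a^{1/2}\Delta\le au$. For $\theta\in[1/3,b_0]$, Lemma~\ref{lem:golden} gives $\Delta(\theta)\le(k-N(1-\theta))/\varphi\le u/\varphi$. With Lemmas~\ref{lem:tokens} and~\ref{lem:middle}, we obtain
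\[
\int_a^{1/2}\Delta(\theta)\,d\theta\le\Bigl(\frac13-a+\frac{b_0-1/3}{\varphi}\Bigr)u\le0.187\,u\le au ,
\]
as required.\qed
\end{proof}

\subsection{Weighting the requests}
It remains to treat the case $b_0<b\le1/2$, which we assume in Lemmas~\ref{lem:weights} to~\ref{lem:case2}. Here we subtract from each old drone a credit that depends on its state at time $t_0$. Lemma~\ref{lem:golden} will bound the total credit. Put
\[
\beta=b-2a,\quad \nu=\varphi^2\beta,\quad \eta=(1-3a-b)_+,\quad C=2b-a-\nu=3a-\beta/\varphi .
\]
The range of $b$ gives
\begin{equation}\label{eq:const}
2b+a>1,\quad \eta\le\beta\le a/\varphi,\quad \eta<0.023,\quad \nu>0.059,\quad 1/2\le C<3a .
\end{equation}
With $|\cdot|$ denoting length, we define two nondecreasing functions on $[0,1]$:
\begin{align*}
f(g)&=\bigl|[0,g]\cap[a,b]\bigr|+\bigl|[0,g]\cap[1-b,1]\bigr|,\\
\kappa(g)&=\bigl|[0,g]\cap[2a,b]\bigr|+\varphi\,\bigl|[0,g]\cap[1-b,1-2a]\bigr| .
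\end{align*}
Note that $f(g)\le(g-a)_+$, that $f(g)+f(1-g)=2(b-a)$ for $g\in[a,1-a]$, and that $\kappa(g)=\nu$ for $g\ge1-2a$.

For an old drone, let $G$ be its remaining capacity just after the assignment at time $t_0$. Each drone with gap $g>a$ gives weights to its requests as follows.
\begin{itemize}
\item If it is old, its final request has weight $f(g)-\kappa(G)$.
\item If it is young and serves one request, this request has weight $f(g)$.
\item If it is young and serves several requests, its final request has weight $f(g)-\eta$. Its first request is \emph{marked} and has weight $\eta$.
\end{itemize}
All other requests have weight zero. If the final request of a drone with gap above $a$ is launched after $t_0$, we give it one of three types. It is \emph{single} if it is the only request of a young drone, \emph{low} if its drone is old and $G\ge1-2a$, and \emph{high} otherwise. Single requests and marked requests cost at least $b$.

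Fix a tour. Let $x_1,\dots,x_r$ be, in order of time, those of its requests that are final requests of drones with gap above $a$. Write $s_i$ and $w_i$ for the cost and weight of $x_i$, and $g_i$ for the gap of its drone. Since the instance is reduced,
\begin{equation}\label{eq:chain}
a<g_i<s_j\le1-g_j\qquad\text{for } i<j .
\end{equation}
Moreover, $x_1$ ends after $t_0$ by Lemma~\ref{lem:basic}(a). So each of $x_2,\dots,x_r$ has a type. Only $x_r$ can be single, as in the proof of Lemma~\ref{lem:basic}(c).

\begin{lemma}\label{lem:weights}
The weights satisfy the following bounds.
\begin{enumerate}
\item[(a)] $w_i\le g_i-a$. If $x_i$ is low, then $w_i\le g_i-a-\nu$.
\item[(b)] If $i\ge2$ and $x_i$ is high, then $w_{i-1}+w_i\le\min\{a,\,1-b-2a\}$.
\item[(c)] If $x_i$ is single, then $w_i\le b-a$. Otherwise, $w_i\le\max\{a,\,C-1+g_i\}$.
\item[(d)] If $i<j$ and one of $x_i,x_j$ is low, then $w_i+w_j\le C-a$. If both are low, then $w_i+w_j\le C-a-\nu$.
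\item[(e)] If $1\le p\le r-2$ and $s_2+\dots+s_{p+2}\le\sigma\le1$, then
\[
\sum_{i\le p}(g_i-a)\le p\Bigl(\frac{\sigma}{p+1}-a\Bigr).
\]
For fixed $\sigma$, the right side decreases with $p\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the definitions.

For (b), we first show that a high request satisfies
\begin{equation}\label{eq:high}
w_i\le1-b-\eta-a-s_i .
\end{equation}
If its drone is young, this follows from $g_i\le1-b-s_i$. If its drone is old, then $g_i\le G-s_i$, so $w_i\le G-\kappa(G)-a-s_i$. On $[0,1-2a]$, the function $G-\kappa(G)$ is largest at $G=1-b$, where it equals $1-b-\beta\le1-b-\eta$. This proves \eqref{eq:high}. Now add $w_{i-1}\le s_i-a$ and use $1-b-\eta=\min\{3a,1-b\}$.

For (c), a single request has $g_i\le1-b$, so $w_i\le b-a$. Any other final request of a young drone is high and costs more than $a$, so \eqref{eq:high} gives $w_i\le a$. For an old drone, $w_i\le f(g_i)-\kappa(g_i)$. The function $f(g)-\kappa(g)$ is at most $a$ on $[0,1-2a]$, and equals $C-1+g$ on $[1-2a,1]$.

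For (d), inequality \eqref{eq:chain} gives $f(g_i)+f(g_j)\le2(b-a)=C-a+\nu$. Each low request subtracts $\nu$.

For (e), omit the largest of $s_2,\dots,s_{p+2}$. The remaining $p$ costs sum to at most $p\sigma/(p+1)$. The $i$-th of them has index greater than $i$, so it exceeds $g_i$. When $p$ grows by one, the bound changes by $\sigma/((p+1)(p+2))-a\le1/6-a<0$.\qed
\end{proof}

\begin{lemma}\label{lem:tour}
Every tour has total weight at most $C$.
\end{lemma}
\begin{proof}
Letters refer to the parts of Lemma~\ref{lem:weights}. For $r\ge2$, put $A=\sum_{i\le r-2}w_i$ and $Z=w_{r-1}+w_r$. By (b), (d) and $a<C-a$,
\begin{equation}\label{eq:tail}
Z\le C-a\qquad\text{if $x_r$ is not single, or if $x_{r-1}$ is low.}
\end{equation}
If $x_r$ is single, then (a) and (c) give $w_r\le\min\{b,g_r\}-a$ and $w_{r-1}\le\max\{a,C-1+g_{r-1}\}$. Since $g_{r-1}+g_r<1$, in all cases
\begin{equation}\label{eq:two}
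Z\le\max\{b,\,C-a\}.
\end{equation}

\noindent\emph{Tours with a marked request.}
There are at most two marked requests, since $3b>1$. If $r=0$, the weight is at most $2\eta<C$. If $r=1$, then $g_1<1-a$. Indeed, either $x_1$ follows a marked request and costs more than $a$, or it precedes one and $g_1$ is below the cost of that request, which is below $1-a$. So $w_1\le C-a$ by (c), and the bound follows from $2\eta<a$.

If $r\ge2$, there is only one marked request, because $2b+a>1$. For $r=2$, we use \eqref{eq:two}, $\eta<a$ and $b+\eta=\max\{b,1-3a\}\le C$. For $r\ge3$, the inequality $2b+a>1$ also shows that $x_r$ is not single, so $Z\le C-a$. Part (e) with $\sigma=1-b$ gives $A\le(1-b)/2-a<0.107$. Hence $A+\eta<a$, as required.

\smallskip
\noindent\emph{Tours without a marked request.}
For $r\le2$, the bound follows from (c) and \eqref{eq:two}. Let $r\ge3$.

Suppose first that $x_r$ is single and $x_{r-1}$ is high. By (b) and (c), the last three weights sum to at most $(1-b-2a)+(b-a)=1-3a$. The other weights sum to at most $(1-b)/2-a$. This is trivial for $r=3$, and follows from (e) with $p=r-3$ and $\sigma=1-b$ for $r\ge4$. The total is at most $3/2-5a-\beta/2$, and
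\[
C-\Bigl(\frac32-5a-\frac\beta2\Bigr)=8a-\frac32-\beta\Bigl(\frac1\varphi-\frac12\Bigr)>0.027-0.014>0 .
\]

In all remaining cases, \eqref{eq:tail} gives $Z\le C-a$, so we are done whenever $A\le a$. If $r=3$, then $g_1<\min\{s_2,s_3\}\le1/2$, and (c) gives $A\le a$. If $r\ge5$, then (e) gives $A\le3/4-3a<a$. If $r=4$ and $x_2$ is high, then (b) gives $A\le a$.

This leaves $r=4$ with $x_2$ low. By (a) and (e), $A\le2/3-2a-\nu$. There are four possibilities.
\begin{enumerate}
\item $x_4$ is single. Then $g_1+g_2<s_2+s_3\le1-b$, so $A\le1-b-2a-\nu\le a+\eta-\nu\le a$.
\item $x_4$ is high. Then $Z\le a$ by (b), and $A+Z\le2/3-a<1/2\le C$.
\item $x_4$ is low and $x_3$ is high. Then $w_2+w_3\le a$ by (b), and $w_1+w_4\le C-a$ by (d).
\item $x_4$ and $x_3$ are low. Then (d) gives $A+Z\le C+(2/3-3a)-2\nu<C$, because $2/3-3a<0.094<2\nu$.\qed
\end{enumerate}
\end{proof}

\begin{lemma}\label{lem:case2}
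If $b>b_0$, then \eqref{eq:goal} holds.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:golden} to the requests launched by time $t_0$, and integrate over $\theta\in[2a,b]\subseteq[1/3,1/2]$. This shows that the credits $\kappa(G)$ of all old drones sum to at most $\varphi^2\beta k=\nu k$. By Lemma~\ref{lem:tour}, the weights sum to at most $Ck$. Therefore
\[
\int_a^bN+\int_{1-b}^1N=\sum_Df(\gap(D))\le(C+\nu)k=(2b-a)k .
\]
Lemma~\ref{lem:middle} gives $\int_b^{1-b}N\le(1-2b)k$. The sum of the two bounds is \eqref{eq:goal}.\qed
\end{proof}

Combining the two cases yields the main result.

\begin{theorem}\label{thm:main}
\BF{} is a deterministic $\sqrt5$-competitive algorithm for \textsc{online drone scheduling}. More precisely, if the requests have total cost $V$, measured in battery budgets, it uses at most
\[
\OPT+(\sqrt5-1)V\le\sqrt5\cdot\OPT
\]
drones. It takes $O(\log n)$ worst-case time per request, where $n$ is the number of requests received so far.
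\end{theorem}
\begin{proof}
Take $k=\OPT$. By Lemmas~\ref{lem:case1} and~\ref{lem:case2}, inequality \eqref{eq:goal} holds for reduced instances. By Lemma~\ref{lem:reduce}, it holds for all instances. If the algorithm uses $m$ drones, then
\[
(1-a)m=V+\sum_D(\gap(D)-a)\le V+(1-a)k .
\]
We divide by $1-a$ and use $V\le k$. The running time follows from Lemma~\ref{lem:time}.\qed
\end{proof}

\section{Lower bounds}
\label{sec:lower}
In both constructions, $M$ is a large integer and each request is revealed at its launch time. Unless stated otherwise, a step begins after all earlier requests have ended. We continue to call the offline drones tours.

\subsection{A lower bound for best-fit}
\begin{theorem}\label{thm:bf}
For every integer $M\ge1$, there is an instance with $\OPT\le17M+1$ on which \BF{} uses $38M$ drones.
\end{theorem}
\begin{proof}
Let $k=17M$ and $\varepsilon=1/(100M)$. We use \emph{halves} of cost $1/2-\varepsilon$, \emph{drops} of cost $3\varepsilon$, and \emph{probes}, which are so cheap that all of them together cost less than $\varepsilon$. Suppose that all drones are idle, and that a drone is $j$-th in the order of preference of best-fit. We can give it a drop by issuing a clique of $j-1$ probes followed by the drop. We will do this only with $j\le k$.

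A drone is \emph{primed} if it has one drop and no half, and \emph{spent} if it has one drop and one half. A spent drone has room for probes and drops, but not for a half.

We open $k$ drones with a clique of probes and give each of them a drop. Then we issue $M$ pairwise disjoint halves, which makes $M$ drones spent. Four phases follow. A phase starts with $H$ spent drones, $k-H+Q$ primed drones and no others, where initially $(H,Q)=(M,0)$. It has four steps.
\begin{enumerate}
\item Issue a clique of $k$ probes. The first $H$ go to the spent drones and end before step 2. The others go to primed drones and last until step 3 is over.
\item Issue $Q$ pairwise disjoint halves. They go to the $Q$ idle primed drones.
\item Issue a clique of $H$ halves. All idle drones are spent, so $H$ drones are opened.
\item Except in the last phase, give a drop to each drone opened in step 3.
\end{enumerate}
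A phase replaces $(H,Q)$ by $(2H+Q,H+Q)$. So the phases start with
\[
(H,Q)=(M,0),\ (2M,M),\ (5M,3M),\ (13M,8M).
\]
In step 4, the target drone is among the $2H+Q\le13M$ drones with a half, so indeed $j\le k$. The algorithm uses $(17+1+2+5+13)M=38M$ drones.

Offline, the $25M$ drops are pairwise disjoint and fit into one tour. We use $k$ further tours for the other requests. In each phase, $H$ of them take the $H$ early-ending probes and the halves of step 3, and the other $k-H$ take the lasting probes. Among the former, $Q$ tours also take a half of step 2, and $H-Q$ tours take just one half in this phase.

The tours that take two halves within a phase number $(0+1+3+8)M=12M$. Each of the other $5M$ tours takes one half in the last phase, where $H-Q=5M$. It also takes one of the $M$ initial halves or one of the $(1+1+2)M$ unpaired halves of the first three phases. Thus each of the $k$ tours has two halves, and room $2\varepsilon$ for probes. Every remaining clique has at most $k$ probes, which we put into different tours.\qed
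\end{proof}

\subsection{A lower bound for all deterministic algorithms}
While issuing a clique, the adversary can declare each request \emph{long} or \emph{short} after seeing its drone. To do so, it keeps an open time window $J$ that lies after all launch times of the clique, and lets the next request end at the midpoint of $J$. It replaces $J$ by its left half if the request is declared long, and by its right half otherwise. In the end, all short requests end before $J$ and all long requests end after $J$. Further requests can then be issued inside $J$.

\begin{theorem}\label{thm:lower}
If a deterministic algorithm for \textsc{online drone scheduling} is asymptotically $R$-competitive, then $R\ge101/50$.
\end{theorem}
\begin{proof}
We may assume $R<3$. Let $\varepsilon=1/(200M)$ and $\rho=\varepsilon/(100M)$. A \emph{round} is a clique of at most $30M$ requests, the $i$-th of which costs $\rho^{30M+1-i}$. The adversary may \emph{abort} a round after any assignment. The last request of an aborted round is a \emph{grain}, and all other requests of rounds are \emph{probes}. The probes of an aborted round cost at most $2\rho$ times its grain in total, and a whole round costs at most $2\rho$.

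\smallskip
\noindent\emph{Stage 1.}
We issue rounds, aborting each as soon as a request goes to a drone other than the first $10M-1$ drones opened. So a round has at most $10M$ requests. We stop when the grains cost at least $10M$ in total. Let $\mathcal P$ be the set of drones with a grain, and let $P=|\mathcal P|$.

So far, the probes cost at most $\varepsilon$ in total. The grains are pairwise disjoint and cost at most $\varepsilon$ each. They can be packed greedily into $10M+1$ tours of load at most $1-\varepsilon$, because $(10M+1)(1-2\varepsilon)>10M+\rho$. The probes of a round go to different tours, avoiding the tour of its grain. Hence $10M-1+P\le R(10M+1)+O(1)$, that is,
\begin{equation}\label{eq:P}
P\le10(R-1)M+O(1).
\end{equation}
In particular, $P\le30M$ for large $M$.

\smallskip
\noindent\emph{Stage 2.}
We issue $15M$ pairwise disjoint requests of cost $2/3$. Let $\mathcal H$ be the set of drones outside $\mathcal P$ that receive them.

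\smallskip
\noindent\emph{Stage 3.}
We issue further rounds. A request that goes to $\mathcal P$ aborts its round. A request that goes to $\mathcal H$ is short, and any other request is long. The stage stops when a round has $15M$ long requests. As $|\mathcal H|\le15M$, no round needs more than $30M$ requests. Each aborted round adds at least $\rho^{30M}$ to the load of $\mathcal P$, so the stage does stop.

Let $W$ be the total cost of the grains of Stages 1 and 3. Then $10M\le W\le P\le30M$, and all probes together cost at most $2\rho W+2\rho\le\varepsilon$.

\smallskip
\noindent\emph{Stage 4.}
This stage takes place inside the window of the last round, and consists of three cliques. The first has $9M$ requests of cost $1/3+3\varepsilon$. Let $\mathcal C$ be the set of drones outside $\mathcal P$ that receive them. After these requests end, we issue a second clique of $15M$ requests of cost $1/3+\varepsilon$. Those that go to $\mathcal C$ are short, and the others are long. Let $d$ be the number of short ones. The third clique lies inside the window of the second. If $d\ge6M$, it has $6M$ requests of cost $1/3+\varepsilon$. Otherwise, it has $\min\{d,3M\}$ requests of cost $2/3-2\varepsilon$.

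\smallskip
\noindent\emph{The online schedule.}
Suppose that $z$ requests of Stages 2 and 4 go to $\mathcal P$. Each costs more than $1/3$, so $z\le3(P-W)$. Consider the requests of these two stages together with the $15M$ long probes of the last round. Outside $\mathcal P$, two of them can share a drone only if that drone is in $\mathcal C$, and a drone in $\mathcal C$ serves at most two of them.

If $d\ge6M$, there are $60M$ such requests and at most $9M$ shared drones outside $\mathcal P$. If $d<6M$, the requests of the third clique do not fit into $\mathcal C$. Then there are $54M+\min\{d,3M\}$ requests and $d$ shared drones outside $\mathcal P$. In both cases, the difference is at least $51M$. Thus
\begin{equation}\label{eq:alg}
\ALG\ge P+51M-z\ge51M+3W-2P .
\end{equation}

\noindent\emph{The offline schedule.}
We use $T=\lfloor20M+W+2\rfloor\ge30M$ tours. Each of the first $15M$ tours takes a request of Stage 2 and a long probe of the last round. Each of the next $15M$ tours takes at most one short probe of that round and one request of the second clique. Among the latter tours, $9M$ also take a request of the first clique. The third clique has at most $\min\{d,6M\}$ requests. We put them into the other $6M$ tours, each after a short request of the second clique. Without the probes, every load is now at most $1-\varepsilon$, and the total load is at most $20M+48M\varepsilon$.

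The grains overlap none of these requests. We add them greedily, keeping all loads without probes at most $1-\varepsilon$. This succeeds because $T\le50M+2$ implies
\[
T(1-2\varepsilon)\ge20M+W+1-2\varepsilon(50M+2)\ge20M+W+48M\varepsilon .
\]
The probes of the aborted rounds are placed as in Stage 1. Hence $\OPT\le20M+W+2$.

Substituting \eqref{eq:P} and \eqref{eq:alg} into $\ALG\le R\cdot\OPT+O(1)$, we obtain
\[
71M+(3-R)W\le40RM+O(1).
\]
Since $W\ge10M$ and $R<3$, this gives $101M\le50RM+O(1)$. Letting $M$ grow proves the theorem.\qed
\end{proof}

\section{Conclusion}
\label{sec:concl}
We have shown that best-fit improves the competitive ratio for \textsc{online drone scheduling} from $2.7$ to $\sqrt5$, with the same worst-case time per request. The ratio of best-fit lies between $38/17$ and $\sqrt5$, and the best deterministic ratio lies between $2.02$ and $\sqrt5$. Its exact value remains open, and lowering the upper bound by $0.001$ or more requires a different algorithm. It would also be interesting to know whether randomization allows a ratio below $2$, and whether the analysis extends to drones with different batteries or with recharging.

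\end{document}
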